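Claude

*Autonomous unpublished manuscript*

*Research article*

# Small-noise limit of linear hyperspectral unmixing with too many endmembers

**Abstract:** A common model for linear hyperspectral unmixing (LHU) reduces $n$ pixels to $p$ dimensions by principal components analysis (PCA) and then estimates the inverse of the endmember matrix. We study its output when the scene has only $r<p$ materials. We assume independent, identically distributed abundances, Gaussian noise of level $0<\sigma\le(\log n)^{-2}$, and a volume weight that is bounded away from zero and is $o(n)$. Let $\rho=(p-1)/(r-1)$ and $n\to\infty$. At every stationary point whose abundance sums average at least $1/2$, the estimated simplex asymptotically contains a copy of the noiseless data hull enlarged by $\rho$. For sufficiently scattered abundances and global minimizers, $p-r$ estimated endmembers collapse to one point, and the others approach the true endmembers dilated by $\rho$ about that point. For Dirichlet abundances, that point is a most abundant material. The main tool is a sharp determinant inequality that identifies all smallest simplices containing a product of two balls.

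**Keywords:** linear hyperspectral unmixing; number of endmembers; minimum-volume simplex; sufficiently scattered condition; determinant inequality

**Mathematics Subject Classification:** 52A40, 62H25, 90C26, 68U10

## 1. Introduction

LHU describes each pixel of a scene as a convex combination of a few spectra, called endmembers. For a scene with $r\ge2$ materials, the pixels are

$$x_i=M_0s_i+\sigma\varepsilon_i\in\mathbb R^B,\qquad i=1,\dots,n,\tag{1.1}$$

where $M_0=[m_1,\dots,m_r]$, the abundance vector $s_i$ lies in $\mathcal S_r=\{s\ge0:\mathbf 1^\top s=1\}$, and $\varepsilon_i$ is noise.

The user chooses a number $p$ and forms $y_i=U^\top x_i$, where $U$ holds $p$ leading orthonormal eigenvectors of $\sum_ix_ix_i^\top$. Zhang and Xu [1] apply adaptive moments methods to the model

$$\min_{\det Q\ne0}\ \psi(Q)=\frac12\sum_{i=1}^n\operatorname{dist}^2(Qy_i,\mathcal S_p)-\lambda\log|\det Q|.\tag{1.2}$$

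The estimated endmembers are the columns of $\hat M=UQ^{-1}$.

The derivation of (1.2) requires $p$ linearly independent endmembers. However, noise makes the model solvable even when $p>r$. Which endmembers does it return then? One might expect the true ones together with some harmless extras, at least for small noise. This expectation is wrong. The residual in (1.2) is measured after multiplication by $Q$, so a principal component of pure noise counts as much as a component of signal.

Earlier recovery theory for Craig's minimum-volume criterion [2] uses the correct number of endmembers. Noiseless identifiability for sufficiently scattered abundances was proved in [3, 4], and robustness to noise under a stronger scattering condition in [5]. Statistical bounds for a penalized inverse model appear in [6]. Rank-deficient or overestimated factorizations have been treated algorithmically with other regularizers [7, 8]. On the geometric side, Klee [9] proved that the facet centroids of a smallest enclosing simplex belong to the enclosed body. Lassak [10] determined the largest parallelotopes in a simplex, which covers our geometric problem for $r=2$, $p=3$. We know of no earlier description of the limiting endmembers for $p>r$.

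Put $\rho=(p-1)/(r-1)$, and for $t\in\mathcal S_r$ define

$$V(t)=\big[\,t+\rho(e_1-t),\ \dots,\ t+\rho(e_r-t),\ t,\ \dots,\ t\,\big]\in\mathbb R^{r\times p}.\tag{1.3}$$

We obtain three results in the regime of many pixels and small Gaussian noise specified in Assumption 3.1. First, the data hull is inflated by at least $\rho$ at every stationary point whose abundance sums average at least $1/2$. Second, for sufficiently scattered abundances, the endmember matrix of a global minimizer approaches the family $M_0V(t)$, up to column order. The true endmembers then follow from an explicit formula. Third, for Dirichlet abundances, $t$ is the vertex of a material with the largest mean abundance.

Section 2 solves the limiting geometric problem. Section 3 describes the data after PCA, and Section 4 proves the three results. Section 5 gives an example, and Section 6 concludes.

We use the following notation. Let $d=r-1$, $k=p-r$, $\alpha_*=d/(p-1)=1/\rho$ and $\beta_*=k/(p-1)$. The closed unit ball of $\mathbb R^k$ is $\mathbb B^k$, and $u_*=(\mathbf 1_r,0)\in\mathbb R^p$. The matrix $A_I$ consists of the rows of $A$ indexed by $I$. The letters $c,C$ denote positive constants independent of $n$.

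## 2. The smallest simplex containing a product

A *regular system* in $\mathbb R^d$ consists of $d+1$ unit vectors with pairwise inner products $-1/d$. Put $\kappa_d=\big((d+1)^{d-1}/d^d\big)^{1/2}$. If $A$ has rows $a_j^\top$, let $\hat A$ have rows $(a_j^\top,\|a_j\|)/\sqrt{\|a_j\|}$, with a zero row when $a_j=0$.

**Lemma 2.1** (One ball). *Let the rows $a_j\in\mathbb R^d$ of $A$ sum to zero.*

1. *If $\sum_j\|a_j\|=d+1$, then $\sum_{|J|=d+1}(\det\hat A_J)^2\le(d+1)^2\kappa_d^2$.*
2. *If there are $d+1$ rows, each of norm at most one, then any $d$ of them have absolute determinant at most $\kappa_d$. Equality holds exactly for a regular system.*

*Proof.* By the Cauchy–Binet formula, the sum in (1) is $\det(\hat A^\top\hat A)$. This matrix is block diagonal, with a $d\times d$ block of trace $d+1$ and a scalar block $d+1$. The arithmetic–geometric mean (AM–GM) inequality gives (1).

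In (2), all $d\times d$ minors have the same absolute value $\Delta$, and $(d+1)\Delta^2=\det(A^\top A)\le((d+1)/d)^d$. Equality means that $AA^\top$ is $(d+1)/d$ times the projector onto $\mathbf 1^\perp$. $\square$

This is the classical argument for one ball. The next result couples two balls.

**Proposition 2.1** (Two balls). *Let $A\in\mathbb R^{p\times d}$ and $Z\in\mathbb R^{p\times k}$ have zero column sums, and let their rows satisfy $\sum_j\|a_j\|=d+1$ and $\sum_j\|z_j\|=k+1$. If $\mathbf 1^\top h=1$, then*

$$\Delta:=|\det[A,Z,h]|\le\kappa_d\kappa_k.\tag{2.1}$$

*Equality holds exactly when, for some regular systems $a_0^*,\dots,a_d^*$ and $z_0^*,\dots,z_k^*$ and some probability vector $\theta$, the rows of $[A,Z]$ are, in some order, one of the following:*

- *(I) $(a_l^*,\theta_lz_0^*)$ for $0\le l\le d$, and $(0,z_j^*)$ for $1\le j\le k$;*
- *(II) $(\theta_ja_0^*,z_j^*)$ for $0\le j\le k$, and $(a_l^*,0)$ for $1\le l\le d$.*

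*Proof.* The $p-1$ columns of $[A,Z]$ lie in $\mathbf 1^\perp$, so $\Delta$ does not depend on $h$. Put $\alpha_j=\|a_j\|$ and $\beta_j=\|z_j\|$. Write $\alpha^I=\prod_{j\in I}\alpha_j$ and $\alpha(I)=\sum_{j\in I}\alpha_j$, and likewise for $\beta$.

Take $h_j=\beta_j/(k+1)$. Laplace expansion along the first $d$ columns gives

$$(k+1)\Delta\le\sum_{|I|=d}|\det A_I|\,\sqrt{\beta^{I^c}}\,|\det\hat Z_{I^c}|.$$

By Cauchy–Schwarz and Lemma 2.1(1),

$$\Delta^2\le\kappa_k^2\sum_{|I|=d}(\det A_I)^2\beta^{I^c}.\tag{2.2}$$

The vectors $(a_j,\alpha_j)$ sum to $(0,d+1)$. Appending this sum as a last row to the rows $(a_i,\alpha_i)$, $i\in I$, and using linearity yields

$$(d+1)\det A_I=\sum_{j\notin I}\pm\sqrt{\alpha^I\alpha_j}\,\det\hat A_{I\cup\{j\}}.$$

Hence

$$(d+1)^2(\det A_I)^2\le\pi_I\sum_{j\notin I}(\det\hat A_{I\cup\{j\}})^2,\qquad \pi_I:=\alpha^I\alpha(I^c).$$

Substitution in (2.2) gives

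$$\Delta^2\le\frac{\kappa_k^2}{(d+1)^2}\sum_{|J|=d+1}(\det\hat A_J)^2\Big[\beta^{J^c}\sum_{j\in J}\beta_j\pi_{J\setminus\{j\}}\Big].\tag{2.3}$$

The number $\pi_I$ is a product of $d+1$ nonnegative factors with sum $d+1$, so $\pi_I\le1$. Similarly, $\beta^{J^c}\beta(J)\le1$. Every bracket in (2.3) is therefore at most one, and Lemma 2.1(1) proves (2.1).

Suppose that equality holds, and choose $J$ with $\det\hat A_J\ne0$. Its bracket equals one. Thus $\beta_j=1$ outside $J$ and $\beta(J)=1$. Moreover, $\alpha_i=1$ on $J\setminus\{j\}$ whenever $j\in J$ and $\beta_j>0$.

If there are at least two such $j$, then $\alpha_i=1$ on $J$ and $\alpha_i=0$ elsewhere. Taking $h$ to be a coordinate vector supported in $J$, we get

$$\Delta=|\det[A_J,h_J]|\,|\det Z_{J^c}|.$$

Apply Lemma 2.1(2) to $A_J$, and to the rows of $Z_{J^c}$ together with $z_0^*=\sum_{j\in J}z_j$. Both families must be regular systems. Since $\|z_0^*\|=1=\sum_{j\in J}\|z_j\|$, we have $z_j=\beta_jz_0^*$ on $J$. This is (I).

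If there is only one such $j$, exchange the roles of $A$ and $Z$ and use $J^c\cup\{j\}$ in place of $J$. This gives (II). The same block factorization shows that (I) and (II) attain equality. $\square$

Let $K\subset\mathcal S_r$ be a compact convex set of dimension $d$, and put $\mathcal K=K\times\mathbb B^k$. Write a $p\times p$ matrix as $Q=[P,Z]$, where $P$ has $r$ columns, and set

$$c_j=\min_{s\in K}(Ps)_j,\qquad\alpha_Q=1-\sum_jc_j,\qquad\beta_Q=\sum_j\|z_j\|.$$

Call $Q$ *normalized* if $Q^\top\mathbf 1=u_*$, and *enclosing* if $Q\mathcal K\subset\mathcal S_p$. A matrix is enclosing exactly when it is normalized and $c_j\ge\|z_j\|$ for all $j$.

We use the sufficiently scattered condition [3, 4] in its geometric form. It holds for $K=\mathcal S_r$, but it does not require pure pixels when $r\ge3$.

**Assumption 2.1** (Sufficient scattering). *The set $K$ contains the inscribed ball of $\mathcal S_r$. No other regular simplex circumscribed about this ball contains $K$.*

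**Theorem 2.1** (Smallest enclosing simplices). *Under Assumption 2.1, every normalized $Q$ satisfies*

$$|\det Q|\le D\,\alpha_Q^d\,\beta_Q^k,\qquad D=\kappa_k(k+1)^{-k}.\tag{2.4}$$

*The maximum of $|\det Q|$ over enclosing matrices is $D_*=D\alpha_*^d\beta_*^k$. The rows of any maximizer can be ordered so that the first $r$ rows of $Q^{-1}$ form $V(t)$ for some $t\in\mathcal S_r$, and $z_j\ne0$ for $j>r$.*

*Proof.* Let the rows of $E\in\mathbb R^{r\times d}$ be a regular system divided by $r$. The similarity $x\mapsto s=\mathbf 1/r+Ex$ maps $\mathbb B^d$ onto the inscribed ball, and $|\det[E,\mathbf 1/r]|=\kappa_d/r^d$. With $A=PE$ and $h=P\mathbf 1/r$, we have

$$|\det Q|=\frac{r^d}{\kappa_d}\,|\det[A,Z,h]|,\qquad c_j\le h_j-\|a_j\|.$$

Thus $\sum_j\|a_j\|\le\alpha_Q$, and (2.4) follows from (2.1) by homogeneity. An enclosing matrix has $\alpha_Q+\beta_Q\le1$, so $|\det Q|\le D_*$ by AM–GM.

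Equality forces $\alpha_Q=\alpha_*$, $\beta_Q=\beta_*$ and $c_j=\|z_j\|=h_j-\|a_j\|$. On the hyperplane $\mathbf 1^\top s=1$, the $j$th coordinate of $Q(s,\zeta)$ is then

$$(\|a_j\|+a_j^\top x)+(\|z_j\|+z_j^\top\zeta).$$

The first term equals $(Ps)_j-c_j$ and is nonnegative on $K$. Apply the equality case of Proposition 2.1 to the rescaled $A$ and $Z$. The functions $(1+a_l^{*\top}x)/r$ are the barycentric coordinates of a regular simplex circumscribed about the inscribed ball, and they are nonnegative on $K$. By Assumption 2.1, they are the coordinates of $s$.

Put $g_j(\zeta)=(1+z_j^{*\top}\zeta)/(k+1)$. Up to row order, cases (I) and (II) become

$$Q(s,\zeta)=\big(\alpha_*s+\beta_*g_0(\zeta)\,t,\ \ \beta_*g_1(\zeta),\dots,\beta_*g_k(\zeta)\big),\qquad t\in\mathcal S_r,\tag{2.5}$$

$$Q(s,\zeta)=\big((\alpha_*s_{l'})_{l'\ne l},\ \ (\alpha_*\theta_js_l+\beta_*g_j(\zeta))_{0\le j\le k}\big),\qquad\theta\in\mathcal S_{k+1}.\tag{2.6}$$

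Conversely, these matrices are enclosing and attain $D_*$.

The columns of $Q^{-1}$ lie in the hyperplane and solve $Q(s,\zeta)=e_j$. In (2.5) with $j\le r$, we get $g_0=1$ and $s=t+\rho(e_j-t)$. For $j>r$, the vector $s$ is proportional to $t$, so $s=t$. In (2.6), the first $d$ columns have $s=e_l+\rho(e_{l'}-e_l)$, and the other $k+1$ have $s=e_l$. After reordering, this is $V(e_l)$. The claim about $z_j$ follows from the same formulas. $\square$

## 3. The data after PCA

**Assumption 3.1** (Scene and parameters). *The integers $2\le r<p\le B$ and the rank-$r$ matrix $M_0$ are fixed. The vectors $s_i$ are independent with a fixed law $\nu$, and $K=\operatorname{conv}(\operatorname{supp}\nu)$ has dimension $r-1$. The $\varepsilon_i$ are independent standard Gaussian vectors, independent of the abundances. The deterministic sequences $\sigma=\sigma_n$ and $\lambda=\lambda_n$ satisfy*

$$0<\sigma\le(\log n)^{-2},\qquad\inf_n\lambda>0,\qquad\lambda/n\to0.$$

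Put $R=\sqrt{2\log(n/\lambda)}$ and $\tau=R^{-2}\log R$. Then $R\to\infty$ and $R=O(\sqrt{\log n})$. The surplus principal directions depend on the noise. The next lemma shows that this dependence is negligible.

**Lemma 3.1** (Reduced coordinates). *Under Assumption 3.1, on an enlarged probability space, there are independent standard Gaussian vectors $\xi_i\in\mathbb R^k$, independent of the abundances, and matrices $T\to[M_0,0]$ in probability with the following property. With probability tending to one, the columns of $T$ form a basis of $\operatorname{range}U$, and $Uy_i=Tw_i$, where*

$$\max_i\|w_i-\bar w_i\|=O_{\mathbb P}(R^{-3}),\qquad\bar w_i=(s_i,\xi_i/R).\tag{3.1}$$

*Proof.* Let $X=[x_1,\dots,x_n]$ and $S=[s_1,\dots,s_n]$. The matrix $XX^\top/n$ converges in probability to $M_0\mathbb E[ss^\top]M_0^\top$, whose range is that of $M_0$. Hence $\tilde M=UU^\top M_0\to M_0$.

Choose $W$, as a measurable function of $XX^\top$, with $k$ orthonormal columns in $\operatorname{range}U\cap\ker M_0^\top$. For $T=[\tilde M,\sigma RW]$ we obtain

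$$w_i=(s_i+\sigma\tilde M^+\varepsilon_i,\ W^\top\varepsilon_i/R),$$

where $+$ denotes the pseudoinverse. The first block satisfies (3.1), because $\max_i\|\varepsilon_i\|=O_{\mathbb P}(\sqrt{\log n})$.

For the second block, fix an orthonormal basis $W_1$ of $\ker M_0^\top$. Put $N=W_1^\top[\varepsilon_1,\dots,\varepsilon_n]$, $W_0=W_1^\top W$ and $X_0=M_0^+X$. The standard Gaussian matrix $N$ is independent of $(S,X_0)$. Let $\Pi_0$ project onto the row space of $X_0$, and put $H=N(I-\Pi_0)N^\top$.

Condition on $(S,X_0,N\Pi_0,H)$. These variables determine $XX^\top$ and hence $W_0$. The conditional law of $N(I-\Pi_0)$ is invariant under orthogonal maps of $\ker\Pi_0$. Therefore

$$W_0^\top N(I-\Pi_0)=H_0^{1/2}\Phi,\qquad H_0=W_0^\top HW_0,$$

where the rows of $\Phi$ form a conditionally uniform orthonormal $k$-frame in $\ker\Pi_0$.

Take an independent standard Gaussian $k\times n$ matrix $N'$, and set

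$$H'=N'(I-\Pi_0)N'^\top,\qquad[\xi_1,\dots,\xi_n]=N'\Pi_0+H'^{1/2}\Phi.$$

Given $(S,X_0)$, the last matrix has the law of $N'$. It differs from $W_0^\top N$ by

$$(W_0^\top N-N')\Pi_0+(H_0^{1/2}-H'^{1/2})\Phi.$$

Both $\|N\Pi_0\|_F$ and $\|N'\Pi_0\|_F$ are $O_{\mathbb P}(1)$. Since $X_0X_0^\top/n\to\mathbb E[ss^\top]\succ0$ and the columns of $X_0$ are uniformly $O_{\mathbb P}(1)$, we have $\max_i\|\Pi_0e_i\|=O_{\mathbb P}(n^{-1/2})$. Next, $H_0$ and $H'$ are $nI+O_{\mathbb P}(\sqrt n)$, so their square roots differ by $O_{\mathbb P}(1)$. Finally, $\Phi e_i=H'^{-1/2}(\xi_i-N'\Pi_0e_i)$. The columns of the difference are thus uniformly $O_{\mathbb P}(\sqrt{\log n/n})$, which proves (3.1). $\square$

Replacing $y_i$ by $w_i$ and $Q$ by $QU^\top T$ preserves $Qy_i$ and changes $\psi$ by a constant. We work in these coordinates from now on, so that $\hat M=TQ^{-1}$. Define

$$G=\sum_iw_iw_i^\top,\qquad u_0=G^{-1}\sum_iw_i.$$

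The vector $u_0$ minimizes $\sum_i(u^\top w_i-1)^2$.

**Lemma 3.2** (Data properties). *Under Assumption 3.1, the following hold in probability.*

1. *$\max_i\|w_i-\bar w_i\|=o(R^{-2})$, $\lambda\|G^{-1}\|=o(\tau)$ and $\|u_0-u_*\|=o(\tau)$.*
2. *If an open set $\mathcal O$ meets $\operatorname{supp}\nu\times\mathbb B^k$, then $\#\{i:w_i\in\mathcal O\}/\lambda\to\infty$.*
3. *For every $\eta>0$, $\sum_{i:\operatorname{dist}(w_i,\mathcal K)>\eta}(1+\|w_i\|^2)=o(\lambda)$.*

*Proof.* After the last $k$ coordinates are multiplied by $R$, the empirical second moment tends to $\operatorname{diag}(\mathbb E[ss^\top],I)$. Hence $\|G^{-1}\|=O_{\mathbb P}(R^2/n)$. Also,

$$(u_0-u_*)^\top G(u_0-u_*)\le\sum_i(u_*^\top w_i-1)^2=O_{\mathbb P}(nR^{-6}).$$

Together with $\lambda/n=e^{-R^2/2}$, this gives (1).

For (2), take a small closed ball in $\mathcal O$ centered at a point $(s,\zeta)$ with $s\in\operatorname{supp}\nu$ and $\|\zeta\|<1$. The number of $\bar w_i$ in it is binomial, with mean at least $c\lambda e^{cR^2}$. Chebyshev's inequality and (3.1) apply.

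Part (3) follows from (3.1), Markov's inequality and

$$e^{R^2/2}\,\mathbb E\big[(1+\|\xi_1\|^2)\mathbf 1_{\{\|\xi_1\|>(1+\eta/2)R\}}\big]\to0.\qquad\square$$

## 4. Convergence analysis of the endmembers

We use only countably many statements that hold in probability. Every subsequence has a further subsequence along which all of them hold almost surely. It is therefore enough to argue along a deterministic sequence of data sets satisfying them, and we may pass to subsequences freely.

Call $Q$ *proper* if $\frac1n\sum_i\mathbf 1^\top Qy_i\ge\frac12$. This is a weak form of the sum-to-one requirement, and it is unaffected by the change of coordinates. Put

$$u=Q^\top\mathbf 1,\qquad\tilde Q=Q-\mathbf 1u^\top/p,\qquad q_i=\tilde Qw_i+\mathbf 1/p.$$

Then

$$\operatorname{dist}^2(Qw_i,\mathcal S_p)=\tfrac1p(u^\top w_i-1)^2+\operatorname{dist}^2(q_i,\mathcal S_p).\tag{4.1}$$

The simplex projection has the form $\Pi(q_i)=(q_i-\vartheta_i\mathbf 1)_+$ for a scalar $\vartheta_i$ [11]. With $\omega_{ij}=(\vartheta_i-q_{ij})_+$, the $j$th coordinate of $q_i-\Pi(q_i)$ is $\vartheta_i-\omega_{ij}$. These coordinates sum to zero, so $p\vartheta_i=\sum_j\omega_{ij}\ge0$.

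**Lemma 4.1** (Compactness). *Under Assumption 3.1, any sequence of stationary points is bounded and satisfies*

$$\sum_{i,j}(-q_{ij})_+\le\sum_{i,j}\omega_{ij}\le\lambda p(p-1).\tag{4.2}$$

*If the points are proper, then $Q^{-1}$ is bounded, $u-u_*=o(\tau)$, and every limit of $Q$ is enclosing.*

*Proof.* Let $v_j$ be the columns of $Q^{-1}$, and let $\bar v$ be their mean. The equation $\nabla\psi(Q)=0$ gives

$$\lambda p\,\bar v=G(u-u_0),\qquad\lambda(v_j-\bar v)=\sum_i(\vartheta_i-\omega_{ij})w_i.\tag{4.3}$$

Apply row $j$ of $\tilde Q$ to the second equation and sum over $j$. Since $\omega_{ij}\Pi(q_i)_j=0$, we obtain

$$\lambda(p-1)=\sum_i\langle q_i-\Pi(q_i),q_i\rangle=\sum_i\big(\operatorname{dist}^2(q_i,\mathcal S_p)+\vartheta_i\big).$$

This proves (4.2).

By (4.2) and Lemma 3.2(2), each point of $\operatorname{supp}\nu\times\mathbb B^k$ is a limit of pixels $w_i$ with $\sum_j(-q_{ij})_+\to0$. The corresponding $q_i$ are bounded, because their coordinates sum to one. Using $p$ linearly independent such points shows that $\tilde Q$ is bounded. Every limit $\tilde Q_\infty$ satisfies $\tilde Q_\infty\mathcal K+\mathbf 1/p\subset\mathcal S_p$.

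It follows that $\omega_{ij}\le C(1+\|w_i\|)$. By (4.2), (4.3) and Lemma 3.2(3), the vectors $v_j-\bar v$ are bounded. The identity

$$I=(Q^{-1}-\bar v\mathbf 1^\top)\tilde Q+\bar vu^\top$$

then gives $\|\bar v\|\|u\|\le C$. Hence $\|u\|\|u-u_0\|\le C\lambda\|G^{-1}\|=o(\tau)$, and $u$ is bounded.

The mean of the $w_i$ is bounded by Lemma 3.2(3), so proper points have $\|u\|\ge c$. For them, $\bar v$ is bounded and $u-u_0=o(\tau)$. Lemma 3.2(1) completes the proof. $\square$

The next proof recovers Klee's facet-centroid condition [9] from stationarity and applies it in the noise coordinates. It does not need Assumption 2.1.

**Theorem 4.1** (Inflation at stationary points). *Suppose Assumption 3.1 holds, and fix $\eta>0$. With probability tending to one, for every proper stationary point of (1.2), the $\eta$-neighborhood of $\operatorname{conv}(\hat M)$ contains a translate of $\rho M_0K$.*

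*Proof.* Let $Q\to Q_\infty=[P,Z]$, and let $v_j$ now denote the columns of $Q_\infty^{-1}$. By (4.2) and Lemma 3.2(3), along a subsequence the measures $\lambda^{-1}\sum_i\omega_{ij}\delta_{w_i}$ converge weakly, together with their first moments, to measures $\mu_j$ on $\mathcal K$.

If $\omega_{ij}>0$, then $\Pi(q_i)_j=0$. Since $Q_\infty$ is enclosing, $\mu_j$ is supported where $(Q_\infty w)_j=0$. At such a point $w=(s,\zeta)$, the inequalities $(Ps)_j\ge\|z_j\|\ge-z_j^\top\zeta$ are equalities.

Put $b_j=\int w\,d\mu_j$, and let $\bar b$ be the mean of the $b_j$. In the limit, (4.3) becomes

$$v_j-\bar v=\bar b-b_j.$$

Applying $u_*^\top$ shows that all $\mu_j$ have the same mass. Applying row $j$ of $Q_\infty$ and summing over $j$ shows that this mass is $p-1$.

Let a prime denote the last $k$ coordinates. We have $\sum_jv_j'z_j^\top=I_k$ and $\sum_jz_j=0$. Therefore

$$k=\sum_jz_j^\top v_j'=-\sum_jz_j^\top b_j'=(p-1)\sum_j\|z_j\|.$$

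Thus the vector $\beta=(\|z_j\|)_j$ has sum $\beta_*$, and $\rho(Ps-\beta)\in\mathcal S_p$ for every $s\in K$.

Let $V$ consist of the first $r$ rows of $Q_\infty^{-1}$. Since $VP=I_r$, the set $V\mathcal S_p$ contains $\rho K-\rho V\beta$. Finally, $\hat M\to M_0V$. $\square$

In particular, suppose that $K=\mathcal S_r$. Comparing diameters shows that some estimated endmember is asymptotically at distance at least $\frac{\rho-1}{2}\operatorname{diam}(M_0\mathcal S_r)$ from the true simplex.

**Theorem 4.2** (Limits of global minimizers). *Suppose Assumptions 2.1 and 3.1 hold, and fix $\eta>0$. With probability tending to one, global minimizers of (1.2) exist and are proper. For each of them, there are $t\in\mathcal S_r$ and an ordering of the columns such that*

$$\|\hat M-M_0V(t)\|\le\eta.$$

*Proof.* When $G\succ0$, the fidelity term grows quadratically in $Q$, and $\psi\to\infty$ near singular matrices. A minimizer $Q$ therefore exists.

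For a bounded sequence of normalized matrices $Q'$, put $Q''=Q'+\mathbf 1(u_0-u_*)^\top/p$. The vectors $q_i''$ associated with $Q''$ equal $Q'\bar w_i+o(R^{-2})$, uniformly in $i$. Suppose that $|\det Q'|\ge c$. From $\psi(Q)\le\psi(Q'')$, (4.1) and the definition of $u_0$, we get

$$\log|\det Q|\ge\log|\det Q'|-\frac1{2\lambda}\sum_i\operatorname{dist}^2(q_i'',\mathcal S_p)-o(\tau).\tag{4.4}$$

Let $Q_*$ be a maximizer in Theorem 2.1. For fixed $\epsilon\in(0,1)$, take

$$Q'=(1-\epsilon)Q_*+\epsilon\mathbf 1u_*^\top/p.$$

This matrix maps $\mathcal K$ into the relative interior of $\mathcal S_p$, and $|\det Q'|=(1-\epsilon)^{p-1}D_*$. By Lemma 3.2(3), the sum in (4.4) is $o(\lambda)$. In particular, $\psi(Q'')=o(n)$.

By (4.1) and Lemma 4.1, an improper stationary point has $\psi\ge n/(8p)-C\lambda$. Hence $Q$ is proper for large $n$, and its limits are enclosing. Letting $\epsilon\downarrow0$ in (4.4) shows that their absolute determinants are at least $D_*$. The claim follows from Theorem 2.1 and $T\to[M_0,0]$. $\square$

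**Corollary 4.1** (Recovery by deflation). *Under Assumptions 2.1 and 3.1, let $\hat M$ come from a global minimizer. Label as $\hat m_1,\dots,\hat m_r$ any $r$ of its columns that span a simplex of largest volume. Then the vectors*

$$\frac1{p-1}\Big((r-1)\hat m_l+\sum_{j>r}\hat m_j\Big),\qquad l=1,\dots,r,$$

*converge in probability to the true endmembers, up to order.*

*Proof.* The first $r$ columns of $V(t)$ are affinely independent, and their convex hull contains $t$. In the limit, the selected columns are therefore the images of these $r$ points under $M_0$. It remains to note that $d\,(t+\rho(e_l-t))+kt=(p-1)e_l$. $\square$

All centers $t$ give the same limiting volume. To decide between them, we compare determinants at order $\tau$.

**Theorem 4.3** (Selection of the center). *Suppose Assumption 3.1 holds and $\nu$ is the Dirichlet law with parameters $\gamma_1,\dots,\gamma_r>0$. Then the conclusion of Theorem 4.2 holds with $t=e_l$ for some $l$ satisfying $\gamma_l=\gamma:=\max_{l'}\gamma_{l'}$.*

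*Proof.* Here $K=\mathcal S_r$, so Assumption 2.1 holds. Let $Q$ be a global minimizer.

*Step 1: a lower bound for the determinant.* Take $Q_*$ from (2.6), with $\gamma_l=\gamma$ and uniform $\theta$. Put $R'=R(1-(3+2\gamma)\tau)$, and define a normalized matrix by

$$Q'(s,\zeta)=(1-R^{-2})\,Q_*(s,R\zeta/R')+R^{-2}\mathbf 1/p\qquad(\mathbf 1^\top s=1).$$

Then $\log|\det Q'|=\log D_*+k(3+2\gamma)\tau+o(\tau)$.

The margin $R^{-2}/p$ absorbs the error $o(R^{-2})$ in $q_i''$. Thus only the last $k+1$ coordinates in (2.6) can be negative, and their negative parts are at most

$$C\big(\beta_*(-z_j^{*\top}\xi_i/R'-1)-\alpha_*s_{il}\big)_+.$$

We have $\nu(s_l\le y)\le Cy^\gamma$ for $y\ge0$. Also, $\operatorname{dist}(q,\mathcal S_p)\le2\sum_j(-q_j)_+$ whenever $\mathbf 1^\top q=1$. Hence the sum in (4.4) is dominated by a random variable with expectation at most

$$Cn\int_0^\infty(y/R')^{2+\gamma}e^{-(R'+y)^2/2}\,dy\le CnR^{-5-2\gamma}e^{-R'^2/2}\le C\lambda R^{-2}.$$

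By Markov's inequality, the sum is $o(\lambda\tau)$ in probability. Therefore

$$\log|\det Q|\ge\log D_*+k(3+2\gamma)\tau-o(\tau).\tag{4.5}$$

*Step 2: a constraint on each row.* Put $Q^\circ=\tilde Q+\mathbf 1u_*^\top/p=[P,Z]$. This matrix is normalized, $Q-Q^\circ=o(\tau)$, and $q_i=Q^\circ\bar w_i+o(R^{-2})$.

Fix $\chi\ge0$ and deterministic sets $\mathcal A=\mathcal A_n\subset\mathcal S_r$ with $\nu(\mathcal A)\ge cR^{-2\chi}$. For a fixed unit vector $e$, count the indices satisfying

$$s_i\in\mathcal A,\qquad-e^\top\xi_i\ge R(1-(3+2\chi)\tau),\qquad\|\xi_i\|\le2R.$$

By the Gaussian tail estimate, this binomial count has mean at least $c\lambda R^2$. By Chernoff's bound, with probability tending to one the count exceeds half its mean for every $e$ in an $R^{-2}$-net of the unit sphere of size $O(R^{2k})$.

Choose a net point within $R^{-2}$ of $z_j/\|z_j\|$, or any net point if $z_j=0$. By (4.2), one of the counted pixels has $q_{ij}\ge-CR^{-2}$. Consequently,

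$$\sup_{s\in\mathcal A}(Ps)_j\ge(1-(3+2\chi)\tau)\|z_j\|-O(R^{-2}).\tag{4.6}$$

We apply this to sets $\{s:s_l\le y_l\text{ for }l\ne l_0\}$ with $y_l\le1/r$. Their Dirichlet probability is at least $c\prod_{l\ne l_0}y_l^{\gamma_l}$.

*Step 3: most entries are close to their row minimum.* Put $F_{jl}=P_{jl}-c_j\ge0$. Each row $j$ has an index $l_0$ with $F_{jl_0}=0$. Taking all $y_l=R^{-2}$ in (4.6) gives $c_j\ge\|z_j\|-C_1\tau$ for a constant $C_1$. Hence

$$Q^\sharp=(1-pC_1\tau)Q^\circ+C_1\tau\mathbf 1u_*^\top$$

is enclosing. By (4.5), $|\det Q^\sharp|\ge D_*(1-O(\tau))$.

Pass to a subsequence with $Q\to Q_\infty$, and order the rows as in Theorem 2.1. Call a pair $(j,l)$ *free* if $j=l$, or if $j>r$ and $t=e_l$. By (1.3), every other pair satisfies $V(t)_{ll}>V(t)_{lj}$.

For a pair that is not free, move the amount $f=(1-pC_1\tau)F_{jl}$ from entry $(j,l)$ of $Q^\sharp$ to entry $(l,l)$. No row minimum of the first block decreases, so the matrix remains enclosing. Its determinant is multiplied by

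$$1+f\big(V(t)_{ll}-V(t)_{lj}+o(1)\big).$$

The absolute determinant cannot exceed $D_*$. Thus $F_{jl}=O(\tau)$ unless $(j,l)$ is free.

*Step 4: an upper bound for the determinant.* Each row $j$ has at most one free index $l$. Put $\chi_j=\gamma_l$ if it has one, and $\chi_j=0$ otherwise.

Fix a rational $\epsilon\in(0,1/r)$. For $l\ne l_0$, take $y_l=R^{-2}$ if $(j,l)$ is free, and $y_l=\epsilon$ otherwise. The resulting set has probability at least $c_\epsilon R^{-2\chi_j}$. On it, $(Ps)_j\le c_j+C\epsilon\tau+O(R^{-2})$, where $C$ does not depend on $\epsilon$. Since $\epsilon$ is arbitrary, (4.6) gives

$$c_j\ge(1-(3+2\chi_j)\tau)\|z_j\|-o(\tau).$$

Let $\bar\chi$ be the average of the $\chi_j$ with the weights $\lim\|z_j\|/\beta_*$. Summation over $j$ yields

$$\alpha_{Q^\circ}+(1-(3+2\bar\chi)\tau)\beta_{Q^\circ}\le1+o(\tau).$$

By (2.4) and AM–GM,

$$\log|\det Q|\le\log D_*+k(3+2\bar\chi)\tau+o(\tau).$$

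Comparison with (4.5) gives $\bar\chi\ge\gamma$. Every $\chi_j$ is at most $\gamma$, and the rows $j>r$ have positive weights by Theorem 2.1. These rows must therefore have $\chi_j=\gamma$. This means that $t=e_l$ with $\gamma_l=\gamma$. $\square$

**Remark 4.1** (Scope of the results). *Theorem 4.1 applies to any proper stationary point, whichever solver finds it. Theorems 4.2 and 4.3 concern global minimizers, and we do not claim that the methods of [1] reach them. We prove no convergence rate. The scale $\tau$ decays very slowly, so the selection in Theorem 4.3 may require very large scenes. Fixed noise levels and weights proportional to $n$ are not covered.*

## 5. An example

Consider three materials under Assumption 3.1, with Dirichlet parameters $\gamma_1>\max(\gamma_2,\gamma_3)$. The first material has the largest mean abundance. By Theorem 4.3, it is recovered and repeated $p-2$ times, while the other two are pushed away from it.

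If the three spectra are orthonormal, the limiting spectral angle distance (SAD) of each displaced endmember is $\arctan\frac{p-3}{p-1}$. Table 1 lists these limits. They are evaluated from the theorem, and no simulations were run.

**Table 1.** Limiting endmembers of a global minimizer for $r=3$.

| $p$ | Copies of $m_1$ | Other endmembers ($l=2,3$) | Their SAD for orthonormal spectra |
|---|---|---|---|
| 4 | 2 | $(3m_l-m_1)/2$ | 0.3218 |
| 5 | 3 | $2m_l-m_1$ | 0.4636 |
| 6 | 4 | $(5m_l-3m_1)/2$ | 0.5404 |

## 6. Conclusions

Under Assumption 3.1 and sufficient scattering, overestimating the number of endmembers in model (1.2) gives its global minimizers an error that persists as the noise vanishes. The error is a dilation by exactly $(p-1)/(r-1)$, and the surplus endmembers mark its center. It can therefore be removed without solving the model again. Two questions remain open: which center is selected for general abundance laws, and what happens at a fixed noise level.

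## References

1. Z. Zhang, F. Xu, Adaptive moments method for linear hyperspectral unmixing, AIMS Press, 2026.
2. M. D. Craig, Minimum-volume transforms for remotely sensed data, *IEEE Trans. Geosci. Remote Sens.*, **32** (1994), 542–552.
3. C. H. Lin, W. K. Ma, W. C. Li, C. Y. Chi, A. Ambikapathi, Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case, *IEEE Trans. Geosci. Remote Sens.*, **53** (2015), 5530–5546.
4. X. Fu, W. K. Ma, K. Huang, N. D. Sidiropoulos, Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain, *IEEE Trans. Signal Process.*, **63** (2015), 2306–2320.
5. G. Barbarino, N. Gillis, S. Saha, Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition, *arXiv*, 2025. arXiv:2511.04291.
6. J. Li, Y. Guo, Z. Zeng, Scalable minimum-volume simplex estimation with non-asymptotic analysis, *arXiv*, 2026. arXiv:2609.25576.
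7. V. Leplat, A. M. S. Ang, N. Gillis, Minimum-volume rank-deficient nonnegative matrix factorizations, *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2019, 3402–3406.
8. J. Li, J. M. Bioucas-Dias, A. Plaza, L. Liu, Robust collaborative nonnegative matrix factorization for hyperspectral unmixing, *IEEE Trans. Geosci. Remote Sens.*, **54** (2016), 6076–6090.
9. V. Klee, Facet-centroids and volume minimization, *Studia Sci. Math. Hungar.*, **21** (1986), 143–147.
10. M. Lassak, Parallelotopes of maximum volume in a simplex, *Discrete Comput. Geom.*, **21** (1999), 449–462.
11. W. Wang, M. A. Carreira-Perpiñán, Projection onto the probability simplex: an efficient algorithm with a simple proof, and an application, *arXiv*, 2013. arXiv:1309.1541.
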